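# A Sharp Parity Law for Multi-Step Splitting Preconditioners for PageRank on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Li and Liu derived two families of GMRES preconditioners for PageRank from their general multi-step matrix splitting (GMMS) iteration. We determine the worst-case convergence rate of both families up to absolute constant factors. The worst case is taken over undirected graphs of all sizes and all regular splittings whose iteration matrix $R$ has spectral radius at most $\rho$, with residuals measured in the energy norm. Write the preconditioned matrix as $I-\varphi(R)$, let $\nu$ be the sum of the odd Taylor coefficients of $\varphi$, and suppose that $\delta=1-\varphi(\rho)\le 1/2$. Then the rate has order $\delta^{1/2}(\delta+\nu)^{1/6}$. In particular, an even number of plain splitting steps gives order $\delta^{2/3}$, while an odd number gives order $\delta^{1/2}$. The lower bound is attained by hybrid Gauss–Seidel splittings. The upper bound rests on a new restriction on regular splittings of Stieltjes matrices: near $-1$, the eigenvalues of $R$ lie asymptotically in a right angle.

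*Keywords.* PageRank, Regular splitting, Inner-outer iteration, Preconditioning, GMRES, Lower bound

## 1. Introduction

The PageRank vector of a graph solves
$$(I-\alpha P)x=(1-\alpha)v, \tag{1.1}$$
where $P$ is the column-stochastic transition matrix, $v$ is a probability vector and $0<\alpha<1$. Stationary methods for (1.1) become slow as $\alpha$ approaches 1. This has motivated the inner-outer iteration [2] and its two-step and multi-step variants [3,4,5].

Tian, Li and Liu [1] built such an iteration on an arbitrary convergent splitting and used it to precondition GMRES. Their preconditioners depend on a number $m$ of splitting steps, an inner-outer parameter $\psi$ and a truncation length $s$. They enclosed the preconditioned spectrum in a disc and chose the parameters heuristically from its radius. A disc of radius $1-\delta$ about 1 yields only a rate of order $\delta$. We ask how far this can be improved for regular splittings on undirected graphs, a class that includes the road networks tested in [1].

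For symmetric splittings, multi-step preconditioning goes back to Dubois, Greenbaum and Rodrigue [6] and Adams [7], who already distinguished even and odd numbers of steps. If the splitting is symmetric in our setting, the preconditioned matrix is self-adjoint with spectrum in $[\delta,2]$. The rate is then at least of order $\delta^{1/2}$ for either parity.

For nonsymmetric splittings, potential theory gives the rate once a suitable inclusion set is known [8,9]. Akian et al. [10] describe the complex spectra for which momentum accelerates a fixed-point iteration, and other bounds start from the field of values [11,12,13]. None of these works determines the inclusion set for general regular splittings. Remark 1 below shows that the field of values is too large at the decisive point.

For undirected graphs, regular splittings and $\delta\le1/2$, we prove that the worst-case rate of the preconditioners of [1] has order
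$$\delta^{1/2}(\delta+\nu)^{1/6},$$
uniformly in $m$, $s$ and $\psi$. Let $\varepsilon=1-\rho$ be small. Three consequences are as follows.

* Two plain splitting steps give a worst-case rate of order $\varepsilon^{2/3}$, whereas one step gives $\varepsilon^{1/2}$. The better stationary method can therefore be the worse preconditioner by an unbounded factor, even when only GMRES iterations are counted.
* The choice $m=s=1$ preferred in [1] gives order $\varepsilon^{1/2}(\varepsilon+\psi(1-\psi))^{1/6}$. An inner-outer step with fixed $0<\psi<1$ thus removes the loss.
* No regular splitting on an undirected graph loses more, in order of magnitude, than Gauss–Seidel inside subdomains combined with Jacobi between them.

Section 2 reviews the preconditioners. Section 3 studies the spectra of regular splittings. Sections 4 and 5 prove the upper and lower bounds on the residual. Section 6 applies them to the parameters, and Section 7 concludes.

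## 2. The GMMS preconditioners

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $e$ for the vector of ones and $\operatorname{spr}$ for the spectral radius. Matrix inequalities are entrywise.

Let $W$ be the adjacency matrix of an undirected graph on $n$ vertices, not necessarily connected but without isolated vertices. Let $\Delta$ be its diagonal degree matrix, so that $P=W\Delta^{-1}$. Then
$$A=\Delta^{-1}(I-\alpha P)$$
is a Stieltjes matrix: it is symmetric positive definite with nonpositive off-diagonal entries. In particular $A^{-1}\ge0$. Put $\|x\|_A^2=x^*Ax$.

A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$. Its iteration matrix is $R=M^{-1}N$. Left multiplication by $\Delta^{-1}$ changes neither regularity nor $R$, so we may split $A$ in place of $I-\alpha P$.

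**Lemma 2.1 [14].** *If $A^{-1}\ge0$ and $A=M-N$ is regular, then*
$$\operatorname{spr}(R)=\frac{\operatorname{spr}(A^{-1}N)}{1+\operatorname{spr}(A^{-1}N)}<1.$$

For integers $m,s\ge0$ and $0\le\psi<1$, the preconditioners of [1, Section 5] are given by
$$\tilde M^{-1}=(I-\psi R)^{-1}\Big(I+(1-\psi)\sum_{j=1}^mR^j\Big)M^{-1},$$
$$\bar M^{-1}=\Big(\sum_{j=0}^s(\psi R)^j\Big)\Big(I+(1-\psi)\sum_{j=1}^mR^j\Big)M^{-1}.$$
We include the endpoint $\psi=0$, where both reduce to $m+1$ plain splitting steps. The preconditioned matrices are $I-\tilde\varphi(R)$ and $I-\bar\varphi(R)$, with
$$\tilde\varphi(\lambda)=\frac{(1-\psi)\lambda^{m+1}}{1-\psi\lambda},\qquad 
\bar\varphi(\lambda)=(\psi\lambda)^{s+1}+(1-\psi)\lambda^{m+1}\sum_{j=0}^s(\psi\lambda)^j .$$
Both functions have the form
$$\varphi(\lambda)=\sum_{j\ge1}\varphi_j\lambda^j,\qquad \varphi_j\ge0,\qquad\sum_j\varphi_j=1. \tag{2.1}$$
For such a function and $0<\rho<1$, define
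$$\varepsilon=1-\rho,\qquad\delta=1-\varphi(\rho),\qquad
\nu=\sum_{j\text{ odd}}\varphi_j=\frac{1-\varphi(-1)}2,\qquad
\gamma=\delta^{1/2}(\delta+\nu)^{1/6}.$$
Note that $\delta\ge\varepsilon$.

**Lemma 2.2.** *For all parameters, $\tilde\varphi$ and $\bar\varphi$ satisfy*
$$\varphi_\ell\ge1-4\nu\quad\text{for some even }\ell\ge2. \tag{2.2}$$

**Proof.** There is nothing to prove if $\nu\ge1/4$. The number $1-\tilde\varphi(-1)$ equals $2/(1+\psi)\ge1$ for even $m$, and $2\psi/(1+\psi)\ge\psi$ for odd $m$. This settles $\tilde\varphi$, with $\ell=m+1$ in the odd case.

For $\bar\varphi$ we have $2\nu=(1-(-\psi)^{s+1})(1-\tilde\varphi(-1))$. If $\psi\le1/2$, then $4\nu\ge1-\tilde\varphi(-1)$ and the same choice works. If $\psi>1/2$, then $4\nu\ge1-(-\psi)^{s+1}$. This is at least 1 for even $s$, and for odd $s$ we take $\ell=s+1$. □

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. The worst-case relative residual of left-preconditioned GMRES in the $A$-inner product is
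$$E_k(\varphi,\rho)=\sup\ \min_{p\in\mathcal P_k}\frac{\|p(I-\varphi(R))r_0\|_A}{\|r_0\|_A}. \tag{2.3}$$
The supremum runs over all graphs as above, all $\alpha$, all regular splittings with $\operatorname{spr}(R)\le\rho$, and all real $r_0\ne0$. Every such $r_0$ is the preconditioned residual of some initial vector.

## 3. Spectral properties of regular splittings

In this section $A=M-N$ is any regular splitting of any Stieltjes matrix. The matrix $M$ may be nonsymmetric and may have positive off-diagonal entries. Put
$$X=A^{-1}N,\qquad Y=I+2X,\qquad\text{so that}\qquad R=(Y-I)(Y+I)^{-1}.$$
Eigenvalues of $R$ near $-1$ correspond to eigenvalues of $Y$ near 0.

### 3.1. An energy inequality

For $x\in\mathbb C^n$, let
$$D(x)=\sum_{i,j}N_{ij}|x_i-x_j|^2 .$$
The next proof uses a nonsymmetric version of Moreau's decomposition [15].

**Lemma 3.1.** *If $Ae>0$, then*
$$D(x)\le2\Big(\|x\|_A^2-\sum_i(Ae)_i|x_i|^2\Big). \tag{3.1}$$

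**Proof.** Let $B=M^{-1}$. Since $R=I-BA\ge0$, we have $1-B_{ii}A_{ii}\le R_{ii}\le\operatorname{spr}(R)<1$. Hence $B_{ii}>0$.

Fix a real vector $y$, and write $t_+=\max(t,0)$. The map
$$b\longmapsto\Big(B_{ii}^{-1}\big(y_i-\textstyle\sum_{j\ne i}B_{ij}b_j\big)_+\Big)_i$$
sends the box $\prod_i[0,(y_i)_+/B_{ii}]$ into itself. By Brouwer's theorem it has a fixed point $b$. The vectors $f=Bb$ and $g=f-y$ are nonnegative, and $g^TMf=g^Tb=0$. Therefore
$$\|y\|_A^2=\|f\|_A^2+\|g\|_A^2+2g^TNf. \tag{3.2}$$

Put $Q(y)=\sum_{i,j}N_{ij}(y_j-y_i)_+^2$. We have $(y_j-y_i)_+\le(f_j-f_i)_++(g_i-g_j)_+$, and the product of the last two terms is at most $g_if_j$. Thus
$$Q(y)\le Q(f)+Q(-g)+2g^TNf. \tag{3.3}$$

Let $K$ be the maximum of $Q(y)/\|y\|_A^2$ over real $y\neq0$, and suppose that $K>1$. Applying (3.2) and (3.3) to a maximizer gives $Q(f)=K\|f\|_A^2$ and $Q(-g)=K\|g\|_A^2$. So there is a nonzero maximizer $y'$ of one sign, and $e^TAy'\ne0$. Subtracting a suitable multiple of $e$ from $y'$ decreases its $A$-norm and leaves $Q$ unchanged. This contradicts the definition of $K$. Hence
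$$Q(y)\le\|y\|_A^2. \tag{3.4}$$

For $0<t<1$, the matrix $A_t=A-t\operatorname{diag}(Ae)$ is Stieltjes and $A_te>0$. Put $M_t=A_t+N$, so that $A_t\le M_t\le M$. Lemma 2.1 for the splitting $A_t=M-(M-A_t)$ gives
$$\operatorname{spr}(B(M-M_t))\le\operatorname{spr}(B(M-A_t))<1.$$
A Neumann series now shows that $M_t^{-1}\ge0$. Thus (3.4) also holds with $A_t$ in place of $A$. Let $t\to1$ and add the resulting inequalities for $\pm\operatorname{Re}x$ and $\pm\operatorname{Im}x$. □

**Lemma 3.2.** *Let $\operatorname{spr}(R)\le\rho$, $\|x\|_A=1$ and $\zeta=x^*AYx=1+2x^*Nx$. Then*
$$\operatorname{Re}\zeta\ge\varepsilon/4,\qquad|\zeta|\le4/\varepsilon,\qquad(\operatorname{Im}\zeta)^2\le4\operatorname{Re}\zeta .$$

**Proof.** Take $\tau>\rho/(1-\rho)$. By Lemma 2.1, the vector $u=(\tau A-N)^{-1}e$ is positive, and $\tau Au=Nu+e$. After a congruence by $\operatorname{diag}(u)$, we may therefore assume that $Ae>0$ and $Ne\le\tau Ae$.

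Put $q_1=\sum N_{ij}|x_i|^2$ and $q_2=\sum N_{ij}|x_j|^2$. By (3.1),
$$q_1+q_2-2\operatorname{Re}x^*Nx\le2(1-q_1/\tau).$$
Since $|x^*Nx|\le\sqrt{q_1q_2}$, it follows that
$$2\sqrt{1+2/\tau}\,|x^*Nx|\le(1+2/\tau)q_1+q_2\le2(1+\operatorname{Re}x^*Nx).$$
Letting $\tau$ decrease to $\rho/(1-\rho)$ gives
$$|\zeta-1|\le\sigma(1+\operatorname{Re}\zeta),\qquad\sigma^2=\rho/(2-\rho)\le\rho.$$
All three assertions follow, because $(1-\sigma)/(1+\sigma)\ge\varepsilon/4$. □

### 3.2. The corner at $-1$

We first show that an auxiliary matrix is nearly symmetric on vectors for which $D$ is small.

**Lemma 3.3.** *Let $Ae>0$, $0<t\le1/4$ and $S=N(I+tX)^{-1}$. For $y\in\mathbb C^n$, put $d(y)=\operatorname{Re}y^*Sy+D(y)$. Then*
$$d(y)\ge0,\qquad|\operatorname{Im}y^*Sy|^2\le d(y)\big(2D(y)+8t\,d(y)\big).$$

**Proof.** The matrix $I+tX=(I-(1-t)R)(I-R)^{-1}$ is invertible. Let $w=(I+tX)^{-1}y$ and $u=y-w$. Then $Au=tNw$, so
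$$y^*Sy=w^*Nw+\|u\|_A^2/t.$$
With $q=\frac12\sum N_{ij}(|w_i|^2+|w_j|^2)$, we have
$$\operatorname{Re}w^*Nw=q-D(w)/2,\qquad|\operatorname{Im}w^*Nw|^2\le qD(w).$$
The second relation follows from $|\operatorname{Im}\bar w_iw_j|\le\min(|w_i|,|w_j|)\,|w_i-w_j|$ and the Cauchy–Schwarz inequality.

By Lemma 3.1, $D(w)\le2D(y)+4\|u\|_A^2$. Hence $d(y)\ge q+\|u\|_A^2/(2t)$. This gives $0\le q\le d(y)$ and $D(w)\le2D(y)+8t\,d(y)$, as required. □

The next theorem is the main structural result. Its proof doubles the phases of an approximate eigenvector, as in the classical treatment of peripheral eigenvalues of nonnegative matrices.

**Theorem 3.1.** *Let $A=M-N$ be a regular splitting of a Stieltjes matrix. Let $\|x\|_A=1$, $\zeta=x^*AYx$ and $h=\|(Y-\zeta I)x\|_A$. Then*
$$|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta+C\big(|\zeta|^{4/3}+h\big). \tag{3.5}$$

**Proof.** After a congruence by $\operatorname{diag}(A^{-1}e)$, we may assume that $Ae>0$. By Lemma 3.2, $\operatorname{Re}\zeta>0$. We may also assume that $h\le|\zeta|\le1/20$, since otherwise (3.5) holds with a large $C$. Put
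$$\kappa=|\zeta|^{2/3},\qquad t=\frac{2\kappa}{1+\kappa}\le\frac14 .$$

*Step 1: two auxiliary vectors.* Let $a_i=|x_i|$ and $b_i=x_i^2/|x_i|$, with $b_i=0$ if $x_i=0$. Choose angles $\theta_{ij}$ such that
$$-\bar x_ix_j=a_ia_je^{\mathrm i\theta_{ij}},\qquad\text{and hence}\qquad\bar b_ib_j=a_ia_je^{2\mathrm i\theta_{ij}}.$$
By Lemma 3.1,
$$\sum N_{ij}|x_i+x_j|^2=D(x)+4\operatorname{Re}x^*Nx\le2\operatorname{Re}\zeta .$$
The maps $z\mapsto|z|$ and $z\mapsto z^2/|z|$ are even, with Lipschitz constants 1 and 2. Also $|x_i+x_j|^2\ge2a_ia_j(1-\cos\theta_{ij})$. Therefore
$$D(a)\le2|\zeta|,\qquad D(b)\le8|\zeta|,\qquad\sum N_{ij}a_ia_j(1-\cos\theta_{ij})\le\operatorname{Re}\zeta. \tag{3.6}$$
Since $\sum N_{ij}a_ia_je^{\mathrm i\theta_{ij}}=(1-\zeta)/2$ and $|\sin2\theta-2\sin\theta|\le2(1-\cos\theta)$, we obtain
$$2a^TNa\le1+|\zeta|,\qquad|\operatorname{Im}b^*Nb|\le3|\zeta|. \tag{3.7}$$

*Step 2: averaging over many steps.* Define
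$$F_\pm=t\sum_{j\ge0}\big(\pm(1-t)\big)^jNR^j .$$
These matrices are real, and $|F_-|\le F_+$ entrywise. Summing the series gives
$$F_+=N-(1-t)S,\qquad-2A^{-1}F_-=\kappa(I-Y^2)(\kappa I+Y)^{-1}, \tag{3.8}$$
with $S$ as in Lemma 3.3. By Lemma 3.2, $\|(\kappa I+Y)^{-1}\|_A\le1/\kappa$. Thus
$$\big\|(\kappa I+Y)^{-1}x-(\kappa+\zeta)^{-1}x\big\|_A\le h/\kappa^2.$$
Using $(1-z^2)/(\kappa+z)=\kappa-z+(1-\kappa^2)/(\kappa+z)$, we find
$$-2x^*F_-x=\frac{1-\zeta^2}{1+\zeta/\kappa}+O(h/\kappa)=1-\frac\zeta\kappa+O(\kappa+h/\kappa). \tag{3.9}$$
In particular, $-2x^*F_-x=1+O(\kappa^{1/2})$. Moreover, $d(a)\ge0$ and (3.6)–(3.8) give
$$2a^TF_+a\le2a^TNa+2D(a)\le1+5|\zeta|. \tag{3.10}$$

*Step 3: the doubled phase.* The inequality $\cos2\theta\ge4|\cos\theta|-3$ and the bound $|F_-|\le F_+$ imply
$$\operatorname{Re}b^*F_+b\ge4|\operatorname{Re}x^*F_-x|-3a^TF_+a\ge\tfrac12-C\kappa^{1/2}.$$
Since $\operatorname{Re}b^*Nb\le a^TNa$, relations (3.6)–(3.8) now give $d(b)\le C\kappa^{1/2}$. Recall that $|\zeta|=\kappa^{3/2}$ and $t\le2\kappa$. Lemma 3.3 therefore yields $|\operatorname{Im}b^*Sb|\le C\kappa$. With (3.7) and (3.8), this gives
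$$|\operatorname{Im}b^*F_+b|\le C\kappa. \tag{3.11}$$

*Step 4: the angle.* For either sign,
$$|\cos\theta\pm\sin\theta|=\sqrt{1\pm\sin2\theta}\le1\pm\tfrac12\sin2\theta.$$
Hence, by (3.10) and (3.11),
$$\operatorname{Re}(-2x^*F_-x)\pm\operatorname{Im}(-2x^*F_-x)\le2a^TF_+a\pm\operatorname{Im}b^*F_+b\le1+C\kappa .$$
Substituting (3.9) gives $-(\operatorname{Re}\zeta\pm\operatorname{Im}\zeta)\le C(\kappa^2+h)$, which is (3.5). □

Taking $h=0$ shows that every eigenvalue $\lambda$ of $R$ satisfies
$$|\arg(1+\lambda)|\le\pi/4+C|1+\lambda|^{1/3}.$$

**Remark 1.** The term $h$ cannot be omitted from (3.5). On a triangle with cyclic shift $Z$, split $I-\alpha P$ with
$$M=I-\tfrac\alpha2Z^{-1}+\tfrac{\alpha^2}4Z,\qquad N=\big(\tfrac\alpha2+\tfrac{\alpha^2}4\big)Z.$$
This splitting is regular, since $(I+\frac\alpha2Z^{-1})M=(1+\alpha^3/8)I$. The matrix $Y$ has the eigenvalue $1+\alpha e^{2\pi\mathrm i/3}$. Adding a disjoint edge with the Jacobi splitting contributes the eigenvalue $(1-\alpha)/(1+\alpha)$. The field of values contains the segment joining these two points, which tends to $[0,e^{\pi\mathrm i/3}]$ as $\alpha\to1$. So the field of values does not obey the half-angle $\pi/4$.

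## 4. Convergence of the preconditioned GMRES method

**Lemma 4.1.** *Let $K$ be a nondegenerate continuum with connected complement, symmetric about the real axis, with $0\notin K$. Let $G$ be the Green function of its complement with pole at infinity. Then, for $k\ge1$,*
$$\min_{p\in\mathcal P_k}\max_K|p|\le C\sqrt k\,e^{-kG(0)}.$$

**Proof.** Kővari and Pommerenke [16] proved that the Faber polynomials of such a set satisfy $\max_K|F_k|\le C\sqrt k$. Let $\Phi$ be the exterior conformal map. The maximum principle for $F_k-\Phi^k$ gives $|F_k(0)|\ge e^{kG(0)}-C\sqrt k-1$. Take $p=F_k/F_k(0)$ if this bound is at least $e^{kG(0)}/2$, and $p=1$ otherwise. □

**Theorem 4.1.** *For every $\varphi$ of the form (2.1), every $0<\rho<1$ and every $k\ge1$,*
$$E_k(\varphi,\rho)\le C\varepsilon^{-7}e^{-ck\gamma}.$$

**Proof.** *Step 1: reduction to a scalar problem.* We use the standard pseudospectral contour estimate [17]. Let $\Sigma_h$ be the set of $\zeta$ such that $\|(Y-\zeta I)x\|_A\le h$ for some $x$ with $\|x\|_A=1$. Fix $h=\varepsilon^2/20$.

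The Rayleigh quotient of such an $x$ lies within $h$ of $\zeta$ and has residual at most $h$. Lemma 3.2 and Theorem 3.1 therefore give, on $\Sigma_h$,
$$\operatorname{Re}\zeta\ge\frac\varepsilon5,\quad|\zeta|\le\frac5\varepsilon,\quad(\operatorname{Im}\zeta)^2\le9\operatorname{Re}\zeta,\quad|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta+C|\zeta|^{4/3}. \tag{4.1}$$

In a grid of mesh $h/3$, take the closed squares that meet $\Sigma_{h/2}$. Their union lies in $\Sigma_h$. Its boundary has length at most $C\varepsilon^{-2}/h$, and the resolvent of $Y$ has norm at most $2/h$ there. For $f$ analytic in the right half-plane, Cauchy's formula gives
$$\|f(Y)\|_A\le C\varepsilon^{-6}\max_{\Sigma_h}|f|. \tag{4.2}$$

*Step 2: an inclusion set.* For $\zeta\in\Sigma_h$, put $\lambda=(\zeta-1)/(\zeta+1)$ and $z=1-\varphi(\lambda)$. By (4.1),
$$1-|\lambda|\ge\frac{2\operatorname{Re}\zeta}{|1+\zeta|^2}\ge\frac2{\operatorname{Re}\zeta+1/\operatorname{Re}\zeta+11}\ge c\varepsilon. \tag{4.3}$$
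The function $t\mapsto1-\varphi(1-t)$ is increasing and concave, vanishes at 0, and is at least $t$. Thus $\operatorname{Re}z\ge1-|\lambda|$ and, for an absolute $c_1>0$,
$$|z-1|\le1,\qquad\operatorname{Re}z\ge c_1\delta. \tag{4.4}$$
We claim that, for an absolute $C_1$, at least one of the following holds:
$$|\operatorname{Im}z|\le C_1(\operatorname{Re}z)^{3/2}, \tag{4.5}$$
$$|\operatorname{Im}z|\le\big(1+C_1(\operatorname{Re}z)^{1/3}\big)(\operatorname{Re}z-\nu/6). \tag{4.6}$$

Write $V_\tau=\{w:\operatorname{Re}w\ge0,\ |\operatorname{Im}w|\le\tau\operatorname{Re}w\}$. If $\xi\in V_\tau$ and $t=j\operatorname{Re}\xi$, then
$$|\operatorname{Im}e^{-j\xi}|\le\tau te^{-t}\le\tau(1-e^{-t}),\qquad\text{so}\qquad1-e^{-j\xi}\in V_\tau. \tag{4.7}$$
Fix a sufficiently small absolute constant $c_0$.

Case 1: $c_0\le\operatorname{Re}\zeta\le1/c_0$. By (4.3), $\operatorname{Re}z\ge c$, and (4.5) holds.

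Case 2: $\operatorname{Re}\zeta>1/c_0$. Write $\lambda=e^{-\xi}$ with $\xi=2\zeta^{-1}(1+O(|\zeta|^{-2}))$. By (4.1), $\xi\in V_\tau$ with $\tau=C|\xi|^{1/2}$. Also $|\xi|\le C(1-|\lambda|)\le C\operatorname{Re}z$. Averaging (4.7) with the weights $\varphi_j$ gives (4.5).

Case 3: $\operatorname{Re}\zeta<c_0$. Write $\lambda=-e^{-\xi}$ with $\xi=2\zeta(1+O(|\zeta|^2))$. By (4.1), $\xi\in V_\tau$ with $\tau=1+C|\xi|^{1/3}\le2$. Again $|\xi|\le C\operatorname{Re}z$. For even $j$, (4.7) gives $1-\lambda^j\in V_\tau$.

For odd $j$, we have $1-\lambda^j=1+e^{-j\xi}$ and $|\operatorname{Im}e^{-j\xi}|\le\tau e^{-1}$. The real part of $e^{-j\xi}$ can be negative only if $j\operatorname{Re}\xi\ge\pi/4$, so it is at least $-e^{-\pi/4}$. Since $e^{-1}+e^{-\pi/4}<5/6$, we get $1-\lambda^j-1/6\in V_\tau$. Averaging gives $z-\nu/6\in V_\tau$, and hence (4.6).

Let $K$ consist of all points that satisfy (4.4) and at least one of (4.5) and (4.6). It is the region between the graphs of a continuous nonnegative function on $[c_1\delta,2]$ and its negative. So Lemma 4.1 applies to $K$.

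*Step 3: the Green function.* Let $t_0$ be a small absolute constant. On the disc $|z|\le t_0$, cut along the positive axis, define with principal branches
$$u(z)=(-z)^{1/2}(\nu/6-z)^{1/6}\exp\big(3(-z/t_0)^{1/3}\big).$$
By symmetry it suffices to consider $\operatorname{Im}z\le0$. Let $\vartheta_1=\arg(-z)$ and $\vartheta_2=\arg(\nu/6-z)$, both in $[0,\pi]$. An argument of $u$ is
$$\Psi=\frac{\vartheta_1}2+\frac{\vartheta_2}6+3\Big(\frac{|z|}{t_0}\Big)^{1/3}\sin\frac{\vartheta_1}3 .$$
Since $\Psi\le2\pi/3+3\sqrt3/2<3\pi/2$, we have $\operatorname{Re}u\le0$ wherever $\Psi\ge\pi/2$. This includes the cut.

On $K$, either (4.5) or (4.6) gives $\vartheta_1/2+\vartheta_2/6\ge\pi/2-C|z|^{1/3}$. The last term of $\Psi$ is at least $\frac32(|z|/t_0)^{1/3}$ there. For small $t_0$, it follows that $\operatorname{Re}u\le0$ on the part of $K$ in the disc.

On the circle $|z|=t_0$, we have $\Psi>\pi/2$ whenever $\vartheta_1\ge2\pi/5$. At the remaining points, (4.4) gives $G(z)\ge\log|z-1|\ge c$.

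Since $|u|\le C$, the maximum principle yields $G\ge c\operatorname{Re}u$ in the cut disc outside $K$. In particular, $G(-t_0\delta/2)\ge c\gamma$. Harnack's inequality in the half-plane $\operatorname{Re}z<c_1\delta$ then gives $G(0)\ge c\gamma$.

Lemma 4.1 and (4.2) now show that $E_k\le C\varepsilon^{-6}\sqrt k\,e^{-ck\gamma}$. Finally, $\sqrt k\,e^{-ck\gamma/2}\le C\gamma^{-1/2}\le C/\varepsilon$. □

## 5. A matching lower bound

The examples are hybrid Gauss–Seidel splittings, which are common in parallel computation [18]. They use Gauss–Seidel inside each subdomain and Jacobi between subdomains, so $M$ is triangular.

Take $\alpha=\rho$. For integers $a\ge2$, $b\ge1$ and $q\ge3$, form the Cartesian product of the discrete torus $(\mathbb Z/q\mathbb Z)^a$ and the hypercube $\{0,1\}^b$. This graph is regular of degree $2a+b$. Order each copy of the torus lexicographically. Let $L$ consist of the strictly lower triangular entries of $P$ that join vertices in the same copy. Split $I-\alpha P$ as
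$$M=I-\alpha L,\qquad N=\alpha(P-L). \tag{5.1}$$
This splitting is regular. Since $N\le\alpha P$, Lemma 2.1 gives $\operatorname{spr}(R)\le\rho$. We also allow finite disjoint unions of these examples.

Let $\beta=\arctan\frac{1+\rho}2$, and define
$$\Lambda=\Big\{\lambda:\Big|\arg\frac{\lambda+\rho}{-\lambda}\Big|\le\beta\Big\}\cup\{-\rho,0\},\qquad\Gamma=\Lambda\cup[0,\rho].$$
Thus $\Lambda$ is a lens with vertices $-\rho$ and 0 and half-angle $\beta$.

**Lemma 5.1.** *For every $\varphi$ of the form (2.1) and every $k\ge1$,*
$$E_k(\varphi,\rho)\ge\min_{p\in\mathcal P_k}\max_{\lambda\in\Gamma}|p(1-\varphi(\lambda))|.$$
*This remains true if (2.3) is restricted to the examples (5.1), in either the energy norm or the Euclidean norm.*

**Proof.** First replace the torus by $\mathbb Z^a$. The operators $M$ and $N$ are then simultaneously diagonalized by the Fourier transform. The symbol of $(I-\alpha P)^{-1}N$ takes the values
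$$\mu=\frac{\alpha(aw+b')}{2a+b-\alpha(2a\operatorname{Re}w+b')},\qquad b'\in\{-b,-b+2,\dots,b\}.$$
Here $w$ is an average of $a$ unimodular numbers, so it ranges over the closed unit disc. The symbol of $R$ is $\lambda=\mu/(1+\mu)$.

Take $w$ purely imaginary and $b'=-b$. As $a$ and $b$ vary, the values of $\mu$ are dense in the triangle with vertices $-\alpha/(1+\alpha)$ and $\pm\mathrm i\alpha/2$. This triangle contains the lens with vertices $-\alpha/(1+\alpha)$ and 0 and half-angle $\beta$. The map $\mu\mapsto\lambda$ sends that lens onto $\Lambda$. The choice $w=0$, $b'=b$ gives $\lambda=\alpha b/(2a+b)$, and these values are dense in $[0,\rho]$. Hence the direct sum $R_\infty$ over all $a,b$ is a bounded real normal operator whose spectrum contains $\Gamma$.

We now use the max-min argument known for normal matrices [19]. By the minimax theorem,
$$\min_{p\in\mathcal P_k}\max_\Gamma|p(1-\varphi)|^2=\sup_\omega\min_{p\in\mathcal P_k}\int|p(1-\varphi)|^2\,d\omega ,$$
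where $\omega$ runs over the conjugation-invariant probability measures on $\Gamma$. By mixing in a small multiple of Lebesgue measure on $[0,\rho]$, we may assume that the Gram matrix of the functions $(1-\varphi)^j$, $0\le j\le k$, is positive definite. The inner minimum is continuous at such a Gram matrix. It therefore suffices to approximate this matrix by Krylov Gram matrices of the finite examples.

Approximate $\omega$ by a conjugation-invariant measure with finitely many atoms. Choose vectors of the corresponding weights in the spectral subspaces of small disjoint discs about the atoms. Choose conjugate vectors for conjugate atoms and real vectors for real atoms. Their sum $r_0$ is real, and its spectral measure approximates $\omega$.

Discard all but finitely many components of the direct sum. For the energy norm, replace $r_0$ by $A^{-1/2}r_0$, which is legitimate because $A$ commutes with $R_\infty$ on each component. Then approximate the vector by one of finite support.

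Finally, place this vector at the centres of large tori. Since $\|L\|_2\le\|P\|_2=1$, the series $R=\sum_j(\alpha L)^jN$ converges uniformly in $q$. For large $q$, each fixed term acts on a finitely supported vector exactly as it does on the lattice. Also $\|R\|_A\le1$ by Lemma 3.2, so the series for $\varphi(R)$ converges uniformly in $q$. The Gram matrices therefore converge as $q\to\infty$. □

We need the following case of the Carleman–Tsuji estimate.

**Lemma 5.2 [20, Theorem III.67].** *Let $K\subset\{|z-1|<1\}$ be a continuum containing $[\delta,1]$. Let $\Theta(t)$ be the angular measure of $\{|z|=t\}\setminus K$. Then the harmonic measure $\omega_0$ of the circle $|z|=3$, seen from 0 in $\{|z|<3\}\setminus K$, satisfies*
$$\omega_0\le C\exp\Big(-\pi\int_\delta^1\frac{dt}{t\,\Theta(t)}\Big).$$

**Theorem 5.1.** *Suppose that $\varphi$ satisfies (2.1) and (2.2), and that $\delta\le1/2$. Then, for every $k\ge1$,*
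$$E_k(\varphi,\rho)\ge e^{-Ck\gamma}.$$
*This holds already for the hybrid Gauss–Seidel splittings (5.1).*

**Proof.** Put $\eta=\delta+\nu$ and $K=(1-\varphi)(\Gamma)$. This set satisfies the hypotheses of Lemma 5.2, and $\pi/\Theta(t)\ge1/2$ for all $t$. We claim that
$$\frac\pi{\Theta(t)}\ge\frac23-C\Big(t+\frac\eta t\Big)\qquad(\eta\le t\le1). \tag{5.2}$$
It suffices to prove this when $t+\eta/t$ is below a small absolute constant. In that case $\eta$ is small as well.

Let $\ell$ be as in (2.2). Then $|\varphi(\lambda)-\lambda^\ell|\le8\eta$ on the unit disc. Hence $1-\rho^\ell\le9\eta$, and so $\ell\varepsilon\le C\eta$. Put $w=\ell(\lambda+\rho)$. Since $\ell$ is even, Taylor's formula at $\lambda=-1$ gives
$$1-\varphi(\lambda)=w+O(|w|^2+\eta)\qquad(\lambda\in\Lambda). \tag{5.3}$$
In this variable, $\Lambda$ is the lens
$$\Big|\arg\frac w{\ell\rho-w}\Big|\le\beta,\qquad\text{where }\ell\rho\ge1\text{ and }\beta\ge\frac\pi4-\eta.$$

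Let $|z_0|=t$, and consider the disc $|w-z_0|\le C_2(t^2+\eta)$. Choose the absolute constant $C_2$ large enough that this radius exceeds the error in (5.3) for $|w|\le2t$. Because $t+\eta/t$ is small, the radius is at most $t/2$. For a suitable $C_3$, the disc lies in the lens whenever
$$|\arg z_0|\le\pi/4-C_3(t+\eta/t).$$
Rouché's theorem then shows that $z_0\in K$. Thus $\Theta(t)\le3\pi/2+2C_3(t+\eta/t)$, which proves (5.2).

If $\eta<1$, Lemma 5.2 and (5.2) give
$$\omega_0\le C(\delta/\eta)^{1/2}\eta^{2/3}=C\gamma .$$
If $\eta\ge1$, the bound $\pi/\Theta\ge1/2$ already gives $\omega_0\le C\delta^{1/2}\le C\gamma$.

Let $p\in\mathcal P_k$. Since $[1/2,1]\subset K$, Bernstein's growth inequality gives $|p(z)|\le C^k\max_K|p|$ on $|z|=3$. As $\log|p|$ is subharmonic,
$$0=\log|p(0)|\le\log\max_K|p|+Ck\omega_0 .$$
Lemma 5.1 completes the proof. □

**Remark 2.** For GMRES in the Euclidean inner product, Theorem 5.1 holds unchanged. The bound of Theorem 4.1 acquires the factor $\operatorname{cond}(A)^{1/2}\le(2n/(1-\alpha))^{1/2}$, which enters the iteration count only through its logarithm.

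## 6. Consequences for the parameters

Define the worst-case rate by $\mathcal R=\liminf_{k\to\infty}(-k^{-1}\log E_k)$.

**Theorem 6.1.** *Consider either GMMS preconditioner, over all undirected graphs and all regular splittings with $\operatorname{spr}(R)\le1-\varepsilon$. Suppose that $\delta\le1/2$. Then, uniformly in $m$, $s$ and $\psi$,*
$$\mathcal R\asymp\delta^{1/2}(\delta+\nu)^{1/6}.$$
*For $0<\tau\le\varepsilon$, the least $k$ with $E_k\le\tau$ has order $\mathcal R^{-1}\log(1/\tau)$. Under the same assumptions, the following hold.*

1. *For $\ell$ plain splitting steps,*
$$\mathcal R\asymp\begin{cases}(\ell\varepsilon)^{1/2},&\ell\text{ odd},\\(\ell\varepsilon)^{2/3},&\ell\text{ even}.\end{cases}$$
2. *For $\tilde M$, with $\ell_*=m+1/(1-\psi)$,*
$$\mathcal R\asymp\begin{cases}(\ell_*\varepsilon)^{1/2},&m\text{ even},\\(\ell_*\varepsilon)^{1/2}(\ell_*\varepsilon+\psi)^{1/6},&m\text{ odd}.\end{cases}$$
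3. *For $\bar M$ with $m=s=1$, we have $\mathcal R\asymp\varepsilon^{1/2}(\varepsilon+\psi(1-\psi))^{1/6}$.*
4. *For $\bar M$ in general, $\mathcal R\le C\sqrt{(m+s+1)\varepsilon}$.*

**Proof.** The first two assertions follow from Lemma 2.2 and Theorems 4.1 and 5.1.

For item 2, write
$$\tilde\varphi(\rho)=\rho^{m+1}\Big(1+\frac{\psi\varepsilon}{1-\psi}\Big)^{-1}.$$
Both factors lie in $[1/2,1]$, so $\delta\asymp\ell_*\varepsilon$. Moreover, $\nu=1/(1+\psi)$ for even $m$ and $\nu=\psi/(1+\psi)$ for odd $m$. Item 1 is the case $\psi=0$, $\ell=m+1$.

For item 3,
$$1-\bar\varphi(\lambda)=(1-\lambda)\big(1+\lambda+\psi(1-\psi)\lambda^2\big),$$
so $\delta\asymp\varepsilon$ and $\nu=\psi(1-\psi)$. For item 4, $\bar\varphi$ has degree $m+s+1$, so $\delta\le(m+s+1)\varepsilon$. □

**Remark 3.** Applying $\bar M^{-1}$ by its defining formula takes $m+s+1$ solves with $M$. When $\delta\le1/2$, item 4 bounds the worst-case rate per solve by $C\sqrt{\varepsilon/(m+s+1)}$. By item 3, the choice $m=s=1$, $\psi=1/2$ recommended in [1] attains the best possible order $\varepsilon^{1/2}$. A single plain step attains the same order. The disc bounds cannot detect the loss near $\psi=0$ and $\psi=1$, because $\delta\asymp\varepsilon$ for every $\psi$ when $m=s=1$.

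## 7. Conclusion

For regular splittings on undirected graphs and $\delta\le1/2$, the worst-case GMRES rate of the GMMS preconditioners has order $\delta^{1/2}(\delta+\nu)^{1/6}$. The second factor comes from a right-angled corner at $-1$, which an even power of $R$ moves next to the origin of the preconditioned spectrum.

The absolute constants have not been optimized, and the extremal examples use graphs of unbounded degree. The results describe worst cases and do not predict iteration counts on a given network. They do not cover general directed graphs or overrelaxed splittings that fail to be regular.
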